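\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{The Round Complexity of Smooth Convex Learning\\ under Privacy and Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the accuracy of distributed convex learning depends on the number of rounds of interaction and on the smoothness of the losses. There are $n$ users, whose messages are $\eps$-locally private or $\ell$ bits long. Put $N=n\min\{\eps,\eps^2\}$ or $N=n\ell$ accordingly. Fix the dimension $d$,  the H\"older smoothness $s>1$ and the number of rounds $R$. If the population risk is convex, the minimax excess risk is $n^{-1/2}+N^{-\gamma}$ up to powers of $\log N$, where
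\[
\gamma=\min\Big\{\frac12,\ \frac sd\sum_{j=0}^{R-1}\Big(1-\frac{2(s-1)}d\Big)_+^j\Big\}.
\]
For Lipschitz gradients, about $(\ln 2)d/2$ rounds are therefore necessary and sufficient for the exponent $1/2$. For individually convex losses whose risk has a stable Hessian and an interior minimizer, and for $s\ge2$ and $\eps\le1$, the same formula holds with $s-2$ in place of $s-1$. The lower bounds allow every user to speak in every round.
\end{abstract}

\section{Introduction}

In distributed learning the data stay with the users, and the server sees only messages that have been randomized for privacy or compressed to a few bits. Stochastic gradient descent tolerates both restrictions if the server may wait for each reply before choosing its next query. Real networks allow only a few exchanges. Smith, Thakurta and Upadhyay \cite{STU} therefore asked how much interaction convex optimization requires. Dagan and Feldman \cite{DF20} showed that one round is insufficient under either restriction, even for smooth losses. They left open what a small number of rounds can achieve.

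We study this question in fixed dimension, for every number of rounds and every order of smoothness. One round gives the rate $N^{-s/d}$ when $s<d/2$. If each later round zoomed in on the minimizer by the same factor, the rate would be $N^{-sR/d}$. This turns out to be false for convex risks. The hardest risk is a shallow cone. It uses the full smoothness allowance only near its tip, and at coarser scales it is small compared with the fluctuations of the individual losses. The early rounds then make less progress than the late ones.

\medskip
\noindent{\bf Our contribution.} For $\beta\in\{1,2\}$ and $s\ge\beta$, define, with $0^0=1$,
\begin{equation}\label{eq:gamma}
\gamma_\beta=\min\Big\{\frac12,\ \frac sd\sum_{j=0}^{R-1}\Big(1-\frac{2(s-\beta)}d\Big)_+^j\Big\}.
\end{equation}
\begin{itemize}
\item We give an $R$-round protocol with excess risk $\tilde O(n^{-1/2}+N^{-\gamma_1})$ whenever the population risk is convex. It works at every privacy level and every message length, and each user speaks once.
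\item We prove a matching lower bound for all $R$-round protocols. This determines the tradeoff among rounds, smoothness, sample size and privacy or communication, up to logarithmic factors.
\item We show that $\gamma_2$ is the exact exponent for individually convex losses whose risk is comparable to a quadratic, provided that $\eps\le1$ or $s=2$. Consequently, smooth convex losses need $\Theta(d)$ rounds to reach the exponent $1/2$.
\end{itemize}
For individually convex losses with no further assumption on the risk, these results place the exponent between $\gamma_1$ and $\gamma_2$. We do not close that gap.

\subsection{Related Work}

Kasiviswanathan et al.\ \cite{KLNRS} first separated interactive from noninteractive local privacy. With unlimited interaction, convex Lipschitz losses can be minimized at the rate $N^{-1/2}$ for $\eps\le1$ \cite{DJW}. With one round, \cite{STU} obtained $\tilde O(N^{-1/(d+1)})$, and Wang et al.\ \cite{WGSX} improved this for losses with many derivatives. One-round learning with short messages is studied in \cite{SSG}.

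The lower bounds of \cite{STU} apply to algorithms that inspect a loss only near a query point. Those of \cite{DF19,DF20} allow arbitrary messages but only one round. Joseph et al.\ \cite{JMNR,JMR} separate forms of interaction using problems such as pointer chasing. We know of no earlier publication that determines the dependence of the rate on both $R$ and $s$.

Several of our tools are standard. Wavelet estimators under these constraints appear in \cite{ZL,BDKS}, and local averaging is common in derivative-free optimization \cite{FKM}. Our confidence intervals split a linear functional into a part with small $L^2$ norm and a part that is small on the smoothness class. This is the dual form of the modulus of continuity \cite{Don}, which Chen, Long and Wu \cite{CLW} use to bound the gap between $L^\infty$ and $L^2$ errors. Our lower bounds use pointer chasing \cite{NW}, the posterior description of an interactive user \cite{JMNR}, and a sub-Gaussian information bound as in \cite{BHO,ACST}. The new ingredients are the analysis of how sublevel sets of arbitrary shape shrink over several rounds, and the convex instances that match it.

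\section{Preliminaries}

\paragraph*{Notations.}
We write $\BB$ for the closed unit ball of $\RR^d$, $a\vee b=\max\{a,b\}$, and $\mu(f)=\int f\,d\mu$. The uniform distribution on a set $E$ is $\mu_E$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,s,R$ and the number $\kappa$ below.

\paragraph*{Losses and risks.}
Let $s>1$ and $m=\lceil s\rceil-1$. The class $\cC^s$ consists of the functions on $\RR^d$ whose partial derivatives of order at most $m$ are bounded by $1$, and whose derivatives of order $m$ are $(s-m)$-H\"older with constant $1$. Thus $s=2$ means a Lipschitz gradient.

The users hold independent data $z_1,\dots,z_n\sim P$, and a datum $z$ determines a loss $f_z\in\cC^s$. The risk is $F=\EE f_z$. Its minimum over $\BB$ is $F^*$, attained at $x^*$. We consider three classes of problems.
\begin{itemize}
\item $\cP_1$: the risk is convex on $\BB$.
\item $\cP_{\rm cvx}$: every loss is convex on $\BB$.
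\item $\cP_2$, for $s\ge2$: every loss is convex on $\BB$, and the following holds with $\beta=2$ and a fixed $\kappa\ge3$:
\end{itemize}
\begin{equation}\label{eq:shape}
F(x^*+\lambda(x-x^*))-F^*\le\kappa\lambda^\beta\,(F(x)-F^*)\qquad(x\in\BB,\ 0\le\lambda\le1).
\end{equation}
Then $\cP_2\subset\cP_{\rm cvx}\subset\cP_1$. The analysis of stochastic gradient descent uses only convexity of the risk, so $\cP_1$ is its natural class. Every risk in $\cP_1$ satisfies \eqref{eq:shape} with $\beta=1$. By Taylor's formula, \eqref{eq:shape} holds with $\beta=2$ if $x^*$ is interior and the Hessian is stable, meaning that $H\preceq\nabla^2F\preceq\kappa H$ on $\BB$ for some $H\succeq0$. The matrix $H$ may be unknown and singular.

\paragraph*{Wavelets and ellipsoids.}
Daubechies wavelets with enough vanishing moments give families $\Psi_0,\Psi_1,\dots$ with the following properties \cite{Mey}. Each $\psi\in\Psi_j$ satisfies $|\psi|\le1$ and has support of diameter $O(2^{-j})$. These supports cover $\RR^d$, and a ball of radius $2^{-j}$ meets $O(1)$ of them. Every $f\in\cC^s$ has a uniformly convergent expansion, linear in $f$,
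\begin{equation}\label{eq:wav}
f=\sum_{j\ge0}\sum_{\psi\in\Psi_j}c_\psi(f)\psi,\qquad |c_\psi(f)|\le C_02^{-js}.
\end{equation}
John's theorem \cite{Ball} states that every convex body $S$ satisfies $x+M\BB\subset S\subset x+dM\BB$ for some $x$ and $M$. The largest radius of an $i$-dimensional Euclidean ball in $S$ is therefore within a factor $d$ of the $i$th largest singular value of $M$.

\subsection{Protocols with $R$ Rounds}

All parties share public randomness. In round $k$, user $a$ sees the transcript $H_{k-1}$ of the earlier rounds. She sends a message $y$ from a countable alphabet with probability $q_{ak}(y\mid z_a,H_{k-1})$, independently of the other users. After round $R$ the server outputs $\hat x\in\BB$. The likelihood of her first $k$ messages is
\[
w_{ak}(z)=\prod_{j\le k}q_{aj}(Y_{aj}\mid z,H_{j-1}).
\]
We impose one of two constraints.
\begin{itemize}
\item \emph{Local privacy.} We have $w_{ak}(z)\le e^\eps w_{ak}(z')$ for all $a,k,z,z'$ and all transcripts. Put $I=\min\{\eps,\eps^2\}$.
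\item \emph{Communication.} Every alphabet has at most $2^\ell$ elements, where $\ell\ge1$ is an integer. Put $I=\ell$.
\end{itemize}
Let $N=nI\ge3$ and $L=\log N$. The minimax excess risk $\cM_R(\cP)$ is the infimum over protocols of $\sup_{\cP}\EE[F(\hat x)-F^*]$.

\section{Main Results}

\subsection{Upper Bounds}

\begin{theorem}[Upper bound]\label{thm:up}
Under either constraint, for $\beta\in\{1,2\}$,
\[
\cM_R(\cP_\beta)\lesssim L^{5/2}\big(N^{-\gamma_\beta}+n^{-1/2}\big).
\]
\end{theorem}

\begin{remark}
One protocol attains both bounds, so it need not know $\beta$. Its analysis does not use convexity of the individual losses. We have not tried to optimize the logarithmic factor or the running time.
\end{remark}

\paragraph*{Examples.}
For $s=2$ and $d\ge2$,
\[
\gamma_1=\min\{1/2,\ 1-(1-2/d)^R\},\qquad\gamma_2=\min\{1/2,\ 2R/d\}.
\]
When $d=10$, the values of $\gamma_1$ for $R=1,2,3,4$ are $0.2$, $0.36$, $0.488$ and $0.5$.

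For losses with eight bounded derivatives, the one-round protocol of \cite{WGSX} reaches accuracy $\alpha$ with $N=\tilde O(\alpha^{-2-d/2})$. For a convex risk, Theorem~\ref{thm:up} needs $N=\tilde O(\alpha^{-\max\{2,d/8\}})$ in one round when $\eps\le1$. Each further round lowers the exponent until it equals $2$.

\subsection{Lower Bounds}

\begin{theorem}[Lower bound]\label{thm:low}
(1) Under either constraint,
\[
\cM_R(\cP_1)\gtrsim L^{-(d+1)}N^{-\gamma_1}+n^{-1/2}.
\]
(2) Let $s\ge2$. Under local privacy with $\eps\le1$, or under either constraint if $s=2$,
\[
\cM_R(\cP_{\rm cvx})\ge\cM_R(\cP_2)\gtrsim N^{-\gamma_2}+n^{-1/2}.
\]
\end{theorem}

Thus the exponents in Theorem~\ref{thm:up} are optimal in these cases. If $s\ge d/2$, one round gives the exponent $1/2$. If $\beta<s<d/2$, summing the series in \eqref{eq:gamma} shows that $\gamma_\beta=1/2$ exactly when
\[
R\ \ge\ \frac{\ln(s/\beta)}{-\ln(1-2(s-\beta)/d)}.
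\]
For fixed $s$ and large $d$, this threshold is asymptotic to $d\ln(s/\beta)/(2(s-\beta))$. For $s=\beta=2$ the threshold is $d/4$.

\paragraph*{Comparison with \cite{DF20}.}
That work treats one round. By part (2), convex losses with Lipschitz gradients require $N\gtrsim\alpha^{-d/(2R)}$ for accuracy $\alpha$, for every $R$ and under both constraints. Hence a protocol with $N\le C(d)\alpha^{-p}$, whose number of rounds does not depend on $\alpha$, must use at least $d/(2p)$ rounds. Our constants depend on $d$. The result therefore says nothing about fixed $\alpha$ and growing $d$, where the one-round bound of \cite{DF20} remains informative.

\paragraph*{Examples.}
For $s=2$, the exponent $1/2$ takes about $0.347d$ rounds on $\cP_1$ and $\lceil d/4\rceil$ rounds on $\cP_2$. The number for $\cP_{\rm cvx}$ lies between them. The ratio of the two leading constants is $2\ln2$ at $s=2$ and tends to $1$ as $s\to\infty$.

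\section{Proof Sketch}

The argument has three parts. The appendices prove all the propositions stated here.
\begin{itemize}
\item One round estimates the averages of $F$ over ellipsoids in a known region. These estimates locate a smaller sublevel set.
\item A potential argument shows that $R$ such steps suffice, whatever the shapes of the sublevel sets.
\item For the lower bound, each round can reveal only the address of the next piece of the risk.
\end{itemize}

\paragraph*{From local averages to sublevel sets.}
Let $J=\lceil\log_2N\rceil$. Let $\cE$ be the family of nondegenerate ellipsoids $x+M\BB\subset\BB$ for which all entries of $x$ and $M$ lie in $4^{-J}\ZZ$. Then $\BB\in\cE$ and $\log|\cE|\lesssim L$. Let $m_j(A)$ be the number of $\psi\in\Psi_j$ whose support meets $A$, and let $h_j(E)=\max_{\psi\in\Psi_j}\mu_E(\operatorname{supp}\psi)$.

\begin{proposition}\label{prop:est}
Fix a list of at most $J+2$ nonempty regions $A\subset\BB$, and take $\lfloor n/R\rfloor\ge1$ fresh users. Under either constraint, one round yields estimates $\hat F(A,E)$ with the following property. With probability at least $1-1/N$, every listed $A$ and every $E\in\cE$ with $E\subset A$ satisfy
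\[
|\hat F(A,E)-\mu_E(F)|\le\rho(A,E):=C\bigg[\sum_{j=0}^J2^{-js}\min\Big\{1,\sqrt{\frac{L^3m_j(A)h_j(E)}N}\Big\}+\frac1N+\sqrt{\frac Ln}\bigg].
\]
\end{proposition}

The protocol uses $\Lambda=C'L^{5/2}$ for a large constant $C'$, and the levels $\mathcal T=\{1,2^{-1},\dots,2^{-J}\}$. The first list is $\{\BB\}$. Each round has four steps.
\begin{enumerate}
\item Apply Proposition~\ref{prop:est} to the list. Put $U(A,E)=\hat F(A,E)+\rho(A,E)$.
\item Let $U^*$ be the smallest of these numbers, and let $\hat x$ be the center of an ellipsoid attaining it.
\item For $t\in\mathcal T$, let $T_t$ be the convex hull of the centers of all $E$ with $U(A,E)\le U^*+2\Lambda t$ for some $A$.
\item The next list consists of $\BB$ and the regions $A_t=\BB\cap\big(T_t+2d(T_t-T_t)\big)$ for $t\in\mathcal T$.
\end{enumerate}
The output is the last $\hat x$.

For the analysis, let $S_t=\{x\in\BB:F(x)\le F^*+\Lambda t\}$, so that $S_1=\BB$. Let $x_t+M_t\BB$ be its John ellipsoid, and let $\varrho_i(t)$ be the largest radius of an $i$-dimensional ball in $S_t$. For $0<t\le1$, define
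\[
a_i(t)=\sup_{0<u\le1}\varrho_i(u)\min\{1,(t/u)^{1/\beta}\}.
\]
By \eqref{eq:shape}, $\varrho_i(t)\ge(t/(\kappa u))^{1/\beta}\varrho_i(u)$ for $t\le u$. Hence $a_i(t)\asymp\varrho_i(t)$, and the $a_i(t)$ are comparable to the singular values of $M_t$. Moreover,
\begin{equation}\label{eq:axes}
a_i(1)=1,\qquad a_i(t)\text{ is nondecreasing},\qquad t^{-1/\beta}a_i(t)\text{ is nonincreasing}.
\end{equation}
The squared error in passing from level $t$ to level $t'\le t$ is measured by
\[
\Gamma(t,t')=\max_{0\le c\le1}\ c^{2s}\min\Big\{1,\ \frac1N\prod_{i=1}^d\frac{c\vee a_i(t)}{c\vee a_i(t')}\Big\}.
\]
Say that $A$ \emph{captures} level $t$ if it contains $S_t$ and lies in a translate of $4d(1+4d)M_t\BB$. Put $\tau=N^{-\gamma_\beta}\vee n^{-1/2}$.

\begin{proposition}\label{prop:step}
Let $N$ be large. Suppose that the bounds of Proposition~\ref{prop:est} hold in a round whose list contains a region capturing level $t$. If $t'\in\mathcal T\cap[\tau,t]$ and $\Gamma(t,t')\le2^dt'^2$, then $F(\hat x)\le F^*+2\Lambda t'$ and $A_{t'}$ captures level $t'$.
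\end{proposition}

\paragraph*{From one round to $R$ rounds.}
The axes of $S_t$ may shrink at different times and at different speeds. The next proposition shows that no such behavior gives an exponent worse than \eqref{eq:gamma}.

\begin{proposition}\label{prop:chain}
For any functions satisfying \eqref{eq:axes}, there are levels $1=t_0\ge t_1\ge\dots\ge t_R=\tau$ such that $\Gamma(t_{k-1},t_k)\le t_k^2$ for $1\le k\le R$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
The excess risk is at most $2$, so we may assume that $N$ is large and $n\ge R$. Round each $t_k$ up to the nearest element of $\mathcal T$. By \eqref{eq:axes}, this multiplies $\Gamma$ by at most $2^d$. The region $\BB$ captures level $1$. Applying Proposition~\ref{prop:step} in each round gives $F(\hat x)-F^*\le4\Lambda\tau$ with probability at least $1-R/N$. The expected excess risk is thus at most $4\Lambda\tau+2R/N$.
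\end{proof}

\paragraph*{From hidden signs to hard risks.}
In a \emph{sign model}, a datum is $z=(\omega,\xi)$. The type $\omega$ belongs to a finite set $\Omega$, and $\xi$ is a finite vector of signs. Under the reference law $P_0$, the type has distribution $\pi$, and the signs are fair and independent of each other and of the type.

The parameter $\theta=(\theta_1,\dots,\theta_{R+1})$ has independent coordinates. Each is uniform on a finite set, and $\theta_{R+1}$ takes at least two values. For each type, one sign is biased:
\[
\frac{dP_\theta}{dP_0}(\omega,\xi)=1+b_\omega(\theta)\,\xi_{i_\omega(\theta)},\qquad|b_\omega|\le\tfrac12.
\]
Call $\omega$ \emph{open in round $k$} if $(b_\omega,i_\omega)$ is a function of $\theta_1,\dots,\theta_k$. The model is \emph{$\delta$-hidden} if, for each $k\le R$, every type that is not open in round $k$ satisfies
\begin{equation}\label{eq:hidden}
(|\Omega|\pi_\omega)^2\ \EE\big[b_\omega^2\mathbf 1\{i_\omega=i\}\mid\theta_1,\dots,\theta_{k-1}\big]\le\delta/N\qquad\text{for all }i.
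\end{equation}
Sets $G_\theta\subset\BB$ are \emph{separated} if $G_\theta\cap G_{\theta'}=\emptyset$ whenever $\theta$ and $\theta'$ differ exactly in the last coordinate.

\begin{proposition}\label{prop:info}
There is $\delta=\delta(R)>0$ with the following property. Consider a $\delta$-hidden sign model, and assume that $\pi$ is uniform or that the constraint is local privacy with $\eps\le1$. For any separated sets, every $R$-round protocol has $\Pr(\hat x\notin G_\theta)\ge1/4$.
\end{proposition}

\begin{proposition}\label{prop:hard}
For this $\delta$ and each $\beta\in\{1,2\}$, there is a $\delta$-hidden sign model, together with losses $f_z$, whose problems all belong to $\cP_\beta$. The sets $\{x\in\BB:F_\theta(x)-F_\theta^*<\alpha_\beta\}$ are separated, where
\[
\alpha_1\gtrsim L^{-(d+1)}N^{-\gamma_1},\qquad\alpha_2\gtrsim N^{-\gamma_2}.
\]
The distribution $\pi$ is uniform if $\beta=1$ or $s=2$.
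\end{proposition}

These two propositions give $\cM_R(\cP_\beta)\ge\alpha_\beta/4$ in the cases of Theorem~\ref{thm:low}. The remaining term $n^{-1/2}$ is obtained in Appendix~\ref{app:par}, which completes the proof of that theorem.

\section{Conclusion}

In fixed dimension, a single exponent describes the minimization of a smooth convex risk in $R$ rounds, under both privacy and communication constraints. It is a geometric sum whose ratio depends on the difference between the smoothness of the losses and the growth order of the risk. For fixed smoothness, the exponent $1/2$ takes a number of rounds proportional to $d$, with an explicit constant. The exact exponent for $\cP_{\rm cvx}$ and the exact logarithmic factors remain open.

\appendix

\section{Proof of Proposition~\ref{prop:est}}

Each user sends $\ell_0$ bits. Under the communication constraint, take $(\ell_0,\eps_0)=(\ell,1)$. Under privacy, take $(\lfloor\eps\rfloor,1)$ if $\eps\ge1$, and $(1,\eps)$ otherwise. The total number of bits is $T=\lfloor n/R\rfloor\ell_0$, and $T\eps_0^2\asymp N$.

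Let $D\lesssim L^2$ be the number of pairs $(A,j)$ with $A$ listed and $0\le j\le J$. Independently for each bit, public randomness selects a uniform pair $(A,j)$, and then a uniform $\psi\in\Psi_j$ among those whose support meets $A$. A user with loss $f$ sends $Y\in\{\pm1\}$ with mean
\[
\frac{\eps_0\,c_\psi(f)}{3C_02^{-js}}\in[-\eps_0/3,\eps_0/3].
\]
Since $(1+\eps_0/3)/(1-\eps_0/3)\le e^{\eps_0}$, her whole message is $\ell_0\eps_0$-private. The constraint is therefore respected.

Condition on the users' losses, and let $\bar f$ be their average. Fix $(A,j)$ and $E\subset A$. To each bit attach the variable
\[
Z=\mathbf 1\{(A,j)\text{ is selected}\}\cdot Dm_j(A)\,\frac{3C_02^{-js}}{\eps_0}\,Y\mu_E(\psi).
\]
These $T$ variables are independent. Their average $\hat F_j$ has mean $F_j=\sum_{\psi\in\Psi_j}c_\psi(\bar f)\mu_E(\psi)$. We have $|\mu_E(\psi)|\le h_j(E)$ and $\sum_{\psi\in\Psi_j}|\mu_E(\psi)|\lesssim1$. Hence
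\[
|Z|\lesssim2^{-js}\frac{L^2m_j(A)h_j(E)}{\eps_0},\qquad
\EE Z^2\lesssim2^{-2js}\frac{L^2m_j(A)h_j(E)}{\eps_0^2}.
\]
Put $Q_j=L^3m_j(A)h_j(E)/N$. Bernstein's inequality and a union bound show that, with probability at least $1-1/(2N)$,
\[
|\hat F_j-F_j|\lesssim2^{-js}\big(\sqrt{Q_j}+Q_j\big)\qquad\text{for all }A,j,E.
\]
Define $\hat F(A,E)$ as the sum of $\hat F_j$ over those $j\le J$ with $Q_j\le1$. By \eqref{eq:wav}, each omitted level has $|F_j|\lesssim2^{-js}$, and the levels above $J$ contribute $O(1/N)$ in total. Finally, Hoeffding's inequality gives $\max_{E\in\cE}|\mu_E(\bar f)-\mu_E(F)|\lesssim\sqrt{L/n}$ with probability at least $1-1/(2N)$. Adding these errors proves the claim. \qed

\section{Proof of Proposition~\ref{prop:step}}

Let $A$ capture level $t$. By \eqref{eq:axes}, the singular values of $M_{t'}$ are $\gtrsim t'\ge N^{-1/2}$, while the grid has mesh at most $N^{-2}$. For large $N$, rounding $M_{t'}/4$ to the grid gives a matrix $M$ with
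\[
\tfrac18M_{t'}\BB\subset M\BB\subset\tfrac12M_{t'}\BB.
\]
Let $X$ be the set of grid points in $x_{t'}+\frac12M_{t'}\BB$. For large $N$, its convex hull contains $x_{t'}+\frac14M_{t'}\BB$. For each $x\in X$, the ellipsoid $E=x+M\BB$ belongs to $\cE$ and lies in $S_{t'}\subset A$.

Put $c=2^{-j}$. We cover $A$ by balls of radius $c$ to bound $m_j(A)$. To bound $h_j(E)$, note that the intersection of $E$ with a wavelet support lies in a box with sides $O(\min\{c,a_i(t')\})$, parallel to the axes of $E$. This gives
\[
m_j(A)\lesssim\prod_i\frac{c\vee a_i(t)}c,\qquad h_j(E)\lesssim\prod_i\frac c{c\vee a_i(t')}.
\]
It follows that
\[
\rho(A,E)\lesssim L^{5/2}\sqrt{\Gamma(t,t')}+1/N+\sqrt{L/n}\lesssim L^{5/2}t'.
\]
The constants here do not depend on $\Lambda$. We choose $C'$ so that $\rho(A,E)\le\Lambda t'/2$. Then $U(A,E)\le F^*+2\Lambda t'$ for every $x\in X$.

By Jensen's inequality, every number $U(A',E')$ computed in the round is at least the value of $F$ at the center of $E'$. Therefore
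\[
F^*\le F(\hat x)\le U^*\le F^*+2\Lambda t'.
\]
These inequalities and the convexity of $F$ yield
\[
x_{t'}+\tfrac14M_{t'}\BB\subset T_{t'}\subset S_{4t'}.
\]
The first inclusion gives $T_{t'}+2d(T_{t'}-T_{t'})\supset x_{t'}+dM_{t'}\BB\supset S_{t'}$. Convexity also gives $S_{4t'}\subset x^*+4(S_{t'}-x^*)$, so $T_{t'}$ lies in a translate of $4dM_{t'}\BB$. Thus $A_{t'}$ contains $S_{t'}$ and lies in a translate of $4d(1+4d)M_{t'}\BB$. \qed

\section{Proof of Proposition~\ref{prop:chain}}

The functions $a_i$ are positive and continuous by \eqref{eq:axes}, so $\Gamma$ is continuous. Let $t_k$ be the smallest $t\in[\tau,t_{k-1}]$ with $\Gamma(t_{k-1},t)\le t^2$. It exists because $\Gamma(t,t)=1/N\le\tau^2$.

Suppose that $t_R>\tau$. By continuity, $\Gamma(t_{k-1},t_k)=t_k^2$ for every $k$. Let $c_k>0$ attain the maximum in $\Gamma(t_{k-1},t_k)$, and write
\[
t_k=N^{-u_k},\qquad c_k=N^{-y_k},\qquad a_i(t_k)=N^{-x_{ik}},\qquad u=u_R.
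\]
Then $u<\gamma_\beta\le1/2$. Define the progress of axis $i$ in round $k$, and its running total, by
\[
v_{ik}=\min\{y_k,x_{ik}\}-\min\{y_k,x_{i,k-1}\},\qquad X_{ik}=\sum_{j\le k}v_{ij}.
\]
By \eqref{eq:axes}, $x_{i0}=0$ and
\begin{equation}\label{eq:speed}
0\le v_{ik}\le x_{ik}-x_{i,k-1}\le(u_k-u_{k-1})/\beta.
\end{equation}
The two terms of the minimum in $\Gamma$ give
\begin{equation}\label{eq:tight}
sy_k\le u_k,\qquad V_k:=\sum_iv_{ik}\ge1-2u_k+2sy_k>0.
\end{equation}

\noindent{\bf Step I: the total progress of an axis.}
If $v_{ik}>0$, then $x_{i,k-1}<y_k$, so
\begin{equation}\label{eq:active}
X_{ik}\le x_{i,k-1}+v_{ik}\le y_k.
\end{equation}
Apply this to the last round with $v_{ik}>0$, if there is one. Together with \eqref{eq:tight}, it gives $X_{iR}\le u/s$ for every $i$.

\medskip
\noindent{\bf Step II: the progress in one round.}
Put $a=2(s-\beta)\ge0$ and
\[
W_{ik}=1-2u+2\beta X_{iR}+aX_{ik}>0.
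\]
By \eqref{eq:speed}, $u-u_k\ge\beta(X_{iR}-X_{ik})$. Hence $W_{ik}\le1-2u_k+2sX_{ik}$. If $v_{ik}>0$, then \eqref{eq:tight} and \eqref{eq:active} show that $W_{ik}\le V_k$. Consequently,
\begin{equation}\label{eq:one}
\sum_{i=1}^d\frac{v_{ik}}{W_{ik}}\ge1\qquad(1\le k\le R).
\end{equation}

\noindent{\bf Step III: combining the rounds.}
If $a=0$, sum \eqref{eq:one} over $k$ and use Step~I:
\[
R\le\sum_i\frac{X_{iR}}{1-2u+2sX_{iR}}\le\frac{du}s.
\]
This contradicts $u<\gamma_\beta$.

If $a>0$, consider the ratios $W_{i,k-1}/W_{ik}=1-av_{ik}/W_{ik}$. They are positive, and by \eqref{eq:one} their average over $i$ is at most $1-a/d$. So $a<d$. The inequality of arithmetic and geometric means, multiplied over $k$, gives
\[
\prod_i\frac{W_{i0}}{W_{iR}}\le(1-a/d)^{dR}.
\]
On the other hand, Step~I gives
\[
\frac{W_{i0}}{W_{iR}}=1-\frac{aX_{iR}}{1-2u+2sX_{iR}}\ge1-\frac{au}s>0.
\]
Therefore
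\[
u\ge\frac sa\big(1-(1-a/d)^R\big)=\frac sd\sum_{j<R}(1-a/d)^j\ge\gamma_\beta,
\]
which is again a contradiction. \qed

\section{Proof of Proposition~\ref{prop:info}}

Condition on the public randomness. Write $dP_\theta/dP_0=1+\varphi$. Let $\varphi_k$ equal $\varphi$ on the types that are open in round $k$, and zero on the others. Then $\varphi_k$ depends only on $\theta_1,\dots,\theta_k$. Put $\Delta_k=\varphi-\varphi_k$.

\medskip
\noindent{\bf Step I: an ideal transcript.}
The likelihood of a transcript is a product over users. Given $\theta$ and $H_{k-1}$, the messages in round $k$ are therefore independent. Fix a user and drop her index. Let $\nu_k$ be the probability measure proportional to $w_kP_0$, with $w_0=1$. Regard $w_k$ and $\nu_k$ as functions of her current message $y$, and put $p_k(y)=P_0(w_k)/P_0(w_{k-1})$. Her message has law
\begin{equation}\label{eq:law}
\frac{P_\theta(w_k)}{P_\theta(w_{k-1})}=p_k(y)\,\frac{1+\nu_k(\varphi)}{1+\nu_{k-1}(\varphi)}.
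\end{equation}
Define the \emph{ideal} transcript by using $\varphi_k$ in place of $\varphi$ in round $k$. Its first $k$ rounds depend on $\theta$ only through $\theta_1,\dots,\theta_k$.

Both message laws lie between $p_k/3$ and $3p_k$, and $(x,x')\mapsto(1+x)/(1+x')$ is Lipschitz on $[-\frac12,\frac12]^2$. Bounding $\KL$ by $\chi^2$, the divergence of the ideal message from the real one is at most an absolute constant times
\begin{equation}\label{eq:chi}
\EE_{y\sim p_k}\big[\nu_k(\Delta_k)^2\big]+\nu_{k-1}(\Delta_k)^2.
\end{equation}

\noindent{\bf Step II: the information in a posterior.}
From now on, $(\theta,H_{k-1})$ follows the ideal law and $y\sim p_k$. Let $\nu$ be $\nu_{k-1}$ or $\nu_k$. Given $\theta_1,\dots,\theta_{k-1}$, it is independent of $\theta$.

Let $m_\omega=\EE_\nu[\xi\mid\omega]$, and let $K_\omega$ be the divergence of the conditional law of $\xi$ from the uniform law. The variational formula for relative entropy gives
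\[
\|m_\omega\|^2=\EE_\nu[\langle m_\omega,\xi\rangle\mid\omega]\le K_\omega+\|m_\omega\|^2/2.
\]
Thus $\|m_\omega\|^2\le2K_\omega$.

Under privacy, the conditional density of $\xi$ lies in $[e^{-\eps},e^\eps]$. Hence $K_\omega\le\min\{\eps,(e^\eps-1)^2\}\lesssim I$ for every $\omega$.

Under the communication constraint, the chain rule and $w_k\le1$ give
\[
\sum_\omega\nu(\omega)K_\omega\le\KL(\nu\,\|\,P_0)\le\sum_{j\le k}\log\frac1{p_j(Y_j)}.
\]
Each $Y_j$ has conditional law at most $3p_j$, on at most $2^\ell$ values. The right side therefore has expectation at most $3R\ell$. Under either constraint,
\begin{equation}\label{eq:budget}
\EE\sum_\omega\nu(\omega)\|m_\omega\|^2\lesssim I.
\end{equation}

\noindent{\bf Step III: averaging over the hidden address.}
We have $\nu(\Delta_k)=\sum'_\omega\nu(\omega)b_\omega m_{\omega,i_\omega}$, where the prime restricts the sum to types that are not open. If $\pi$ is uniform, Jensen's inequality, conditional independence, \eqref{eq:hidden} and \eqref{eq:budget} give
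\[
\EE\,\nu(\Delta_k)^2\le\EE\sideset{}{'}\sum_\omega\nu(\omega)b_\omega^2m_{\omega,i_\omega}^2
\le\frac\delta N\,\EE\sum_\omega\nu(\omega)\|m_\omega\|^2\lesssim\frac{\delta I}N.
\]
Under privacy with $\eps\le1$, we have $\nu(\omega)\le e\pi_\omega$. The Cauchy--Schwarz inequality, \eqref{eq:hidden} and the bound on each $K_\omega$ give
\[
\EE\,\nu(\Delta_k)^2\le e^2|\Omega|\,\EE\sideset{}{'}\sum_\omega\pi_\omega^2b_\omega^2m_{\omega,i_\omega}^2
\le\frac{e^2\delta}{N|\Omega|}\sum_\omega\EE\|m_\omega\|^2\lesssim\frac{\delta I}N.
\]

Sum \eqref{eq:chi} over the $n$ users and the $R$ rounds. By the chain rule, the ideal and real laws of $(\theta,H_R)$ have divergence at most $C(R)\delta$. For small $\delta$, Pinsker's inequality bounds their total variation distance by $1/4$.

Under the ideal law, $\theta_{R+1}$ is independent of $(\theta_1,\dots,\theta_R,H_R)$. Since the sets are separated, $\hat x\in G_\theta$ has ideal probability at most $1/2$. Its real probability is at most $3/4$. \qed

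\section{Proof of Proposition~\ref{prop:hard}}

Fix a smooth function $\chi$ that equals $1$ on $\BB$ and vanishes outside $2\BB$. Below, $c_*$ denotes a sufficiently small positive constant.

\subsection{The Parametric Terms}\label{app:par}

Take one type and one sign, with mean $b\theta_{R+1}$, where $\theta_{R+1}=\pm1$ and $0<b\le1/2$. Let
\[
f_\xi(x)=c_*\chi(x)\big(b\|x\|^2-\xi x_1\big).
\]
These losses are convex on $\BB$. Their risk has excess $c_*b\|x-x^*\|^2$, where $x^*=(\theta_{R+1}/2,0,\dots,0)$, so it satisfies \eqref{eq:shape} with $\beta=2$. The sets with excess below $c_*b/4$ are separated.

With $b=\min\{1/2,\sqrt{\delta/N}\}$ the model is $\delta$-hidden. This proves the proposition when $\gamma_\beta=1/2$.

With $b=1/(4\sqrt n)$, the two laws of the entire data set have divergence at most $3nb^2=3/16$. By Pinsker's inequality, any estimator has excess at least $c_*b/4$ with probability at least $1/4$. This gives the term $n^{-1/2}$ in Theorem~\ref{thm:low}.

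\subsection{The Scales}

Assume from now on that $\gamma_\beta<1/2$. Then $d>2s$, so $\lambda=1-2(s-\beta)/d$ lies in $(0,1]$. For a large constant $C_1$, define
\[
D_R=0,\qquad D_{k-1}=\big\lceil d^{-1}\log_2(C_1N)+\lambda D_k\big\rceil.
\]
The recursion is monotone, so $D_0\ge\dots\ge D_R$. It gives
\begin{equation}\label{eq:scales}
2^{-2(s-\beta)D_k}\,2^{-d(D_{k-1}-D_k)}\le\frac1{C_1N}\qquad(1\le k\le R).
\end{equation}
It also gives $D_0\le d^{-1}\log_2(C_1N)\sum_{j<R}\lambda^j+R$. Hence
\begin{equation}\label{eq:final}
D_0\lesssim L,\qquad2^{-sD_0}\gtrsim N^{-\gamma_\beta}.
\end{equation}

\subsection{Convex Risks: $\beta=1$}

In this subsection put $J=D_0+1$, $p=1+1/J$ and $r_j=2^{-j}/\sqrt d$. Draw independent uniform digits $e_1,\dots,e_J\in\{\pm1\}^d$, and set
\[
c_0=0,\qquad c_{j+1}=c_j+r_je_{j+1}/4.
\]
The possible values of $c_j$ form a grid $\mathcal G_j\subset\frac12\BB$ with $2^{dj}$ points and spacing $r_j$. Also $\|c_J-c_j\|\le\sqrt d\,r_j/2$. Put $j_k=D_0-D_k$. Let $\theta_k$ consist of the digits with indices in $(j_{k-1},j_k]$, and let $\theta_{R+1}=e_J$.

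\paragraph*{The risk.}
Let $K=C_2J$ for a large constant $C_2$. Define
\[
g_j(x)=\big(\|x-c_j\|^2+r_j^2\big)^{p/2},\qquad\chi_j(x)=\chi\Big(\frac{x-c_j}{Kr_j}\Big),
\]
\begin{equation}\label{eq:G}
G=g_0+\sum_{j<J}\chi_j\,(g_{j+1}-g_j)=g_J-\sum_{j<J}(1-\chi_j)(g_{j+1}-g_j).
\end{equation}
We claim that $G$ is convex. Fix $x$ and put $\varrho=\|x-c_J\|$. The $j$th term of the last sum vanishes near $x$ unless $\|x-c_j\|\ge Kr_j$. In that case $\|x-c_j\|\asymp\varrho$ and $r_j\le2\varrho/K$.

The function $(x,r)\mapsto(\|x\|^2+r^2)^{p/2}$ is homogeneous of degree $p$ and smooth away from the origin, uniformly for $p\in[1,2]$. For such $j$ and for $m=0,1,2$, the mean value theorem and the support of $\nabla\chi$ give
\[
\|\nabla^m(g_{j+1}-g_j)(x)\|\lesssim r_j\varrho^{p-1-m},\qquad\|\nabla^m(1-\chi_j)(x)\|\lesssim\varrho^{-m}.
\]
Summing the geometric series over $r_j\le2\varrho/K$, the last sum in \eqref{eq:G} has Hessian of norm $O(\varrho^{p-2}/K)$. If any term is present, then $r_J\le\varrho$, and
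\[
\nabla^2g_J(x)\succeq p(p-1)(\varrho^2+r_J^2)^{p/2-1}\,\mathrm{Id}\succeq\frac{\varrho^{p-2}}{2J}\,\mathrm{Id}.
\]
If no term is present, $G$ coincides near $x$ with the convex function $g_J$. Thus $G$ is convex for large $C_2$.

On the ball of radius $r_J$ about $c_J$ we have $G=g_J$. So $c_J$ minimizes $G$, and convexity gives
\begin{equation}\label{eq:sep}
G(x)-G(c_J)\gtrsim r_J^p\qquad\text{whenever }\|x-c_J\|\ge r_J/2.
\end{equation}

\paragraph*{The losses.}
For $e\in\{\pm1\}^d$, let
\[
H_e(x)=\chi(x/K)\Big[\big(\|x-e/4\|^2+\tfrac14\big)^{p/2}-\big(\|x\|^2+1\big)^{p/2}\Big].
\]
Then $\chi_j(g_{j+1}-g_j)=r_j^pH_{e_{j+1}}((x-c_j)/r_j)$. The function $H_e$ and its derivatives up to order $\lceil s\rceil$ are $O(K^{p-1})=O(1)$.

The type $\omega=(j,e)$ is uniform on $\Omega=\{0,\dots,J-1\}\times\{\pm1\}^d$. The signs are indexed by $\bigcup_{j<J}\mathcal G_j$. Put $A=c_*K^{-d}$ and $\sigma=Ar_J^{s-p}/(4|\Omega|)$, and define
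\[
f_{(j,e),\xi}(x)=\sigma\chi(x)g_0(x)+Ar_j^s\sum_{c\in\mathcal G_j}\xi_c\,H_e\Big(\frac{x-c}{r_j}\Big),
\]
\[
i_\omega=c_j,\qquad b_\omega=\tfrac14(r_J/r_j)^{s-p}\,\mathbf 1\{e_{j+1}=e\}.
\]
At most $O(K^d)$ supports overlap at any point. The rescaling $h\mapsto r^sh(\cdot/r)$ preserves $\cC^s$ for $r\le1$. Also $\sigma\lesssim A$, since $r_J^{s-p}\le r_J^{-1/J}\lesssim1$. Hence all the losses belong to $\cC^s$. Moreover,
\[
|b_\omega|\le\tfrac12\,2^{-(s-1)(J-j)}\le\tfrac12.
\]

Taking expectations gives $F_\theta=\sigma G$ on $\BB$, so the problem belongs to $\cP_1$. Changing $e_J$ moves $c_J$ by at least $r_J$. By \eqref{eq:sep} and \eqref{eq:final}, the sublevel sets are separated at a level
\[
\alpha_1\asymp\sigma r_J^p\asymp J^{-(d+1)}r_J^s\gtrsim L^{-(d+1)}N^{-\gamma_1}.
\]

\paragraph*{The model is hidden.}
The type $(j,e)$ is open in round $k$ if $j<j_k$. If $j\ge j_k$, then given $\theta_1,\dots,\theta_{k-1}$ the address $c_j$ is uniform on $2^{d(j-j_{k-1})}$ points. The left side of \eqref{eq:hidden} is then at most
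\[
2^{-2(s-1)(J-j)}\,2^{-d(j-j_{k-1})}\le2^{-2(s-1)D_k}\,2^{-d(D_{k-1}-D_k)}\le\frac1{C_1N}.
\]
Here we used $d>2(s-1)$ and \eqref{eq:scales}. It suffices to take $C_1\ge1/\delta$.

\subsection{Convex Losses: $\beta=2$}

Put $r_k=2^{D_k-D_0}$ for $0\le k\le R$, and let $\eta>0$ be a small constant. For $1\le k\le R$, let $\theta_k$ be uniform on $r_k\ZZ^d\cap\eta r_{k-1}\BB$. Let $\theta_{R+1}=(\pm\eta r_R,0,\dots,0)$. Set $c_k=\theta_1+\dots+\theta_k$, with $c_0=0$. For $k\le R$ we have $c_k\in r_k\ZZ^d$ and, if $\eta$ is small,
\begin{equation}\label{eq:near}
\|c_{R+1}-c_k\|\le(R+1)\eta r_k<r_k/4.
\end{equation}

Let $H_m(x)=\chi(4x)x_m$ for $1\le m\le d$. Its integer translates have supports with disjoint interiors. Choose a constant $A>0$ such that $A\|\nabla^2H_m\|\le1/2$ everywhere.

The types are $\omega=(k,m)$ with $0\le k\le R$ and $1\le m\le d$. Their probabilities are $\pi_\omega=(r_R/r_k)^{s-2}/Z$, where the normalizer satisfies $d\le Z\le d(R+1)$. This distribution is uniform when $s=2$. The signs are indexed by the $i\in\ZZ^d$ with $\|i\|\le1/r_R$. Define
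\[
f_{(k,m),\xi}(x)=c_*r_k^{s-2}\Big[\tfrac12\chi(x)\|x\|^2-Ar_k^2\sum_i\xi_iH_m(x/r_k-i)\Big],
\]
\[
i_\omega=c_k/r_k,\qquad b_\omega=\frac{|\Omega|\,(\theta_{k+1})_m}{Ar_k}.
\]
For small $\eta$ we have $|b_\omega|\le1/2$, and for small $c_*$ all the losses belong to $\cC^s$. On $\BB$, the bracket has Hessian between $\frac12\mathrm{Id}$ and $\frac32\mathrm{Id}$. In particular, every loss is convex there.

The product $\pi_\omega r_k^{s-2}$ does not depend on $\omega$. With $\sigma=c_*|\Omega|r_R^{s-2}/Z$, the risk on $\BB$ is therefore
\[
F_\theta(x)=\sigma\Big[\tfrac12\|x\|^2-\sum_{k=0}^R\chi\Big(\frac{4(x-c_k)}{r_k}\Big)\langle\theta_{k+1},x-c_k\rangle\Big].
\]
Its Hessian lies between $\frac\sigma2\mathrm{Id}$ and $\frac{3\sigma}2\mathrm{Id}$. By \eqref{eq:near}, all the cutoffs equal $1$ near $c_{R+1}$, so $\nabla F_\theta(c_{R+1})=0$. Hence the problem belongs to $\cP_2$.

Changing $\theta_{R+1}$ moves the minimizer by $2\eta r_R$. By strong convexity and \eqref{eq:final}, the sublevel sets are separated at
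\[
\alpha_2=\sigma\eta^2r_R^2/4\asymp r_R^s\gtrsim N^{-\gamma_2}.
\]

Finally, the type $(l,m)$ is open in round $k$ if $l<k$. If $l\ge k$, then $\theta_l$ is independent of $\theta_1,\dots,\theta_{l-1}$ and is uniform on $\gtrsim(r_{l-1}/r_l)^d$ points. By \eqref{eq:scales}, the left side of \eqref{eq:hidden} is at most a constant times
\[
(r_R/r_l)^{2(s-2)}(r_l/r_{l-1})^d\le\frac1{C_1N}.
\]
That constant does not depend on $C_1$. Taking $C_1$ large makes the model $\delta$-hidden. \qed

\end{document}
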